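# Optimal Path Rerouting under Vertex Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a rerouting problem that arises in network design for vertex connectivity. We are given $N$ paths that end at a common vertex. One path $p$ is chosen, and every other path is followed only until it first meets $p$. An adversary then deletes $k$ vertices outside $p$. How many of the paths can be guaranteed to still reach $p$? Chakraborty, Chuzhoy and Khanna showed that some choice of $p$ retains $N/k^{O(k^2)}$ paths. We prove that the worst-case answer is exactly $\lceil N/2^k\rceil$, counting $p$ itself, and that a uniformly random choice retains at least $N/2^k$ paths in expectation. A path that retains $N/2^{k+1}$ can be found in deterministic polynomial time. The proof combines a Kraft inequality with a Turán-type theorem for digraphs, which we derive from the classification of root lattices. The Kraft inequality also strengthens the anti-isolation lemma and settles a problem of Ágoston *et al.* on ordered nearest neighbor graphs.

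**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**Keywords:** Vertex Connectivity, Fault Tolerance, Kraft Inequality, Extremal Digraphs.

## 1. INTRODUCTION

A common step in rounding a fractional network is to merge many paths that pass through one congested vertex. We keep one path $p$ and truncate each of the others where it first meets $p$. If the network must tolerate vertex failures, the choice of $p$ matters, since the truncated paths may all run through a few vertices on their way to $p$.

Chakraborty, Chuzhoy and Khanna [5] proved that a reasonable choice always exists. Consider $N$ paths ending at a common vertex, which we call a *path system*. Let $\rho_k(p)$ be the number of truncated paths, including $p$, that remain intact after the worst deletion of at most $k$ vertices outside $p$. Lemma 3.3 of [5] gives a path with $\rho_k(p)\ge N/k^{O(k^2)}$. This lemma is the basis of their algorithm for single-source vertex connectivity, the first with a polylogarithmic approximation ratio for every constant requirement. The later algorithms of Chuzhoy and Khanna [7], Chekuri and Korula [6], and Nutov [14] obtain better ratios by other methods. To our knowledge, the question of the true loss in the lemma has not been raised.

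When the paths form a tree, the heavy path is a good choice, and a complete binary tree shows that each deletion can cost a factor of two. In a general path system, two paths may meet and separate many times, and they may visit their common vertices in different orders. We ask whether this makes rerouting any harder than it is in a tree.

The closest later result is the *anti-isolation lemma*, which goes back to Marx (see Pilipczuk and Wahlström [15]). Suppose that each of $r$ terminals in a digraph can be made the only terminal connected to the root by deleting $k$ edges. Hoppenworth, Saranurak and Wang [11], building on Baswana, Choudhary and Roditty [2], proved the tight bound $r\le 2^k$. Their flow argument concerns cuts in the whole graph. In our problem the adversary only has to hit a prescribed prefix of each path, and the deleted vertices need not disconnect anything.

A related question comes from computational geometry. Insert the $n$ points of a metric space one at a time, and join each new point to its nearest predecessor. Ágoston *et al.* [1] showed that some insertion order creates a vertex of in-degree $\Omega(\sqrt{\log n/\log\log n})$, and that one cannot guarantee more than $\lceil\log n\rceil$. They asked whether a Kraft-type inequality holds that would close this gap, and verified it for $n\le 5$. All logarithms in this paper are to base 2.

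**Results.**

Our main theorem shows that, for each $k$, trees are the worst case.

**Theorem 1** *For every path system $P$ with $N$ paths and every integer $k\ge 0$,*
$$\frac1N\sum_{p\in P}\rho_k(p)\ \ge\ \frac{N}{2^k}.$$
*In particular, some path has $\rho_k(p)\ge\lceil N/2^k\rceil$. For all $N$ and $k$, there is a path system in which no path does better.*

Thus a path chosen without looking at the graph achieves $N/2^k$ in expectation, even though the adversary sees the choice. For constant $k$ the best path can be found by enumeration. When $k$ is part of the input, we lose a factor of two.

**Theorem 2** *There is a deterministic polynomial-time algorithm that, given a path system with $N$ paths and an integer $k\ge0$, finds a path $p$ with $\rho_k(p)\ge N/2^{k+1}$.*

The heavy path of a tree serves all values of $k$ at once. In this respect general path systems are strictly worse than trees, though only by a constant factor.

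**Theorem 3** *Every path system with $N$ paths contains a path $p$ such that $\rho_k(p)\ge \frac12 N/2^{k}$ for all $k\ge0$. This becomes false if $\frac12$ is replaced by any constant greater than $\frac89$.*

We do not determine the best constant in Theorem 3, and we claim no improvement in the approximation ratio for network design. Our method has two further consequences:

- In any digraph in which $N$ terminals can reach a root, some terminal $t$ has the following property for all $k$. Whenever $t$ can still reach the root after $k$ vertex or edge failures, at least $N/2^k$ terminals can. This follows from a non-uniform strengthening of the anti-isolation lemma.
- The inequality of Ágoston *et al.* holds. Hence every $n$-point metric space, with ties broken in a fixed way, has an insertion order that creates in-degree at least $\lceil\log n\rceil$. This matches their upper bound.

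**Techniques.**

The proof of Theorem 1 has two parts. In the first, each path ranks the others by how early it meets them. The merging step of Huffman's algorithm [12] gives a Kraft inequality for arbitrary rankings, in the form that [1] proposed for metric spaces. Together with Turán's theorem, this would give Theorem 1 up to a factor of two. The loss arises because survival is not symmetric: $q$ may survive when $p$ is chosen, while $p$ does not survive when $q$ is chosen.

The second part removes the loss. For a vertex set $S$ in a digraph and a vertex $p\in S$, let $d_S(p)$ be the number of out-neighbors of $p$ in $S$. Our digraphs have no loops or parallel arcs, but may have pairs of opposite arcs.

**Theorem 4** *Every digraph with $N$ vertices and average out-degree $d$ has a vertex set $S$ with*
$$\sum_{p\in S}2^{-d_S(p)}\ \ge\ \frac{N}{d+1}.$$

The directed triangle shows that the base 2 cannot be increased, and 2 is exactly the base that the Kraft inequality requires. For comparison, Turán's theorem guarantees an independent set of size only $N/(2d+1)$. Gruber [10] finds an acyclic set of size $N/(d+1)$, but such a set may have large out-degrees.

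To prove Theorem 4, we maximize a quadratic function and take a maximizer with minimal support, following Motzkin and Straus [13] and its use for digraphs in [3]. The support induces a graph whose least eigenvalue exceeds $-2$. We represent this graph in a root lattice, a method due to Cameron *et al.* [4] and Doob and Cvetković [9]. Each component turns out to be a cycle or the line graph of a bipartite graph, and in both cases the maximizer can be rounded without loss.

## 2. PRELIMINARIES

**Problem Statement.**

A path system is a family $P$ of $N\ge1$ simple paths in a directed or undirected graph, all ending at a vertex $v$. The first vertex of a path is its *terminal*. We allow different members of $P$ to share a terminal, or even to coincide. All of our examples have distinct terminals, as required in [5].

For $p,q\in P$, let $q[p]$ be the set of vertices of $q$ that come strictly before the first vertex of $q$ lying on $p$. Thus $q[p]$ is an initial segment of $q$ that is disjoint from $p$, and $p[p]=\emptyset$. For a vertex set $X$ disjoint from $p$, the set of *surviving* paths is
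$$U(p,X)=\{q\in P \mid q[p]\cap X=\emptyset\}.$$
We let $\rho_k(p)$ be the minimum of $|U(p,X)|$ over all such $X$ with $|X|\le k$. Note that our $k$ counts deleted vertices, and corresponds to $k-1$ in [5].

**Tournaments and Root Lattices.**

We use the following classical lemma. Its short proof is given in the appendix.

**Lemma 2.1 ([16])** *Every tournament on $s\ge1$ vertices contains a transitive subtournament on $\lfloor\log s\rfloor+1$ vertices.*

A *root lattice* is a lattice in Euclidean space that has integer inner products and is generated by vectors of squared length 2. It is *irreducible* if it is not the orthogonal sum of two non-zero sublattices. Its *determinant* is the determinant of the Gram matrix of any basis. One example is
$$A_n=\Big\{z\in\mathbb Z^{n+1}\ \Big|\ \sum_i z_i=0\Big\},$$
whose vectors of squared length 2 are the differences $e_i-e_j$, $i\neq j$, of standard unit vectors. We need Witt's classification.

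**Theorem 5 ([17]; see [8, Chapter 4])** *An irreducible root lattice of rank $n\ge 1$ is isometric to $A_n$, to $D_n$ with $n\ge4$, or to $E_n$ with $n\in\{6,7,8\}$. The lattices $D_n,E_6,E_7,E_8$ have determinants $4,3,2,1$, respectively.*

## 3. The Optimal Rerouting Bound

If Theorem 1 were false, a typical path could be cut off from almost all the others by $k$ deletions. We would then expect a large subfamily in which every path can be cut off from all but a few of the others. We first bound the size of such subfamilies. We then deduce Theorem 1 from Theorem 4, whose proof occupies the last subsection.

### 3.1 A Kraft Inequality

A *ranking system* is a finite non-empty set $V$ in which each element $q$ has a strict preference order on $V\setminus\{q\}$. The orders need not be consistent with one another. Given an ordering of $V$, each element except the first *points to* the element that it prefers most among all its predecessors. Let $\Delta(p)$ be the maximum, over all orderings of $V$, of the number of elements that point to $p$.

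**Lemma 3.1** *In every ranking system, $\sum_{p\in V}2^{-\Delta(p)}\le1$.*

**Proof.** We use induction on $|V|$, the case $|V|=1$ being trivial. Choose $q$ with $\Delta(q)$ maximum, and let $p$ be the first choice of $q$. Let $\Delta'$ be the corresponding function for the ranking system induced on $V\setminus\{q\}$.

If we append $q$ to any ordering of $V\setminus\{q\}$, the existing pointers do not change, and $q$ points to $p$. Hence $\Delta(r)\ge\Delta'(r)$ for all $r\ne q$, and $\Delta(p)\ge\Delta'(p)+1$. By the choice of $q$,
$$2^{-\Delta(q)}+2^{-\Delta(p)}\le 2\cdot2^{-\Delta(p)}\le2^{-\Delta'(p)}.$$
Therefore $\sum_{r\in V}2^{-\Delta(r)}\le\sum_{r\ne q}2^{-\Delta'(r)}\le1$. $\square$

**Lemma 3.2** *In every path system $P$, there are sets $Z_p\subseteq P\setminus\{p\}$, one for each $p\in P$, such that:*

- *for each $p$, the sets $q[p]$ with $q\in Z_p$ are pairwise disjoint;*
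- $\sum_{p\in P}2^{-|Z_p|}\le1$.

**Proof.** Let each path $q$ rank the other paths $p$ in increasing order of $|q[p]|$, breaking ties arbitrarily. For each $p$, fix an ordering that attains $\Delta(p)$, and let $Z_p$ be the set of paths that point to $p$ in this ordering. The second property is Lemma 3.1.

For the first property, let $q,r\in Z_p$, where $q$ precedes $r$. Since $r$ points to $p$, it prefers $p$ to $q$. Both $r[p]$ and $r[q]$ are initial segments of $r$, so $r[p]\subseteq r[q]$. Thus $r[p]$ is disjoint from the entire path $q$, and in particular from $q[p]$. $\square$

Suppose now that for each $p\in P$ we are given a vertex set $X_p$ disjoint from $p$. The *survival digraph* has vertex set $P$, and has an arc $(p,q)$ iff $q\in U(p,X_p)\setminus\{p\}$.

**Lemma 3.3** *For every vertex set $S$ of the survival digraph,*
$$\sum_{p\in S}2^{-|X_p|-d_S(p)}\le1 .$$

**Proof.** We may assume that $S\neq\emptyset$. Apply Lemma 3.2 to the path system $S$, noting that $q[p]$ depends only on the two paths $p$ and $q$. By disjointness, at most $|X_p|$ of the paths $q\in Z_p$ have $q[p]\cap X_p\ne\emptyset$. The others are out-neighbors of $p$ in $S$. Hence $|Z_p|\le|X_p|+d_S(p)$, and the lemma follows. $\square$

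### 3.2 Proof of the Main Theorem

We now prove Theorem 1, assuming Theorem 4. For each $p\in P$, choose a set $X_p$ of at most $k$ vertices that attains $\rho_k(p)$. In the survival digraph, $p$ has out-degree $\rho_k(p)-1$. The average out-degree $d$ therefore satisfies $d+1=\frac1N\sum_p\rho_k(p)$. For the set $S$ given by Theorem 4, Lemma 3.3 yields
$$\frac N{d+1}\le\sum_{p\in S}2^{-d_S(p)}\le2^k .$$
So $d+1\ge N/2^k$, as required. Since $\rho_k(p)$ is an integer, some path has $\rho_k(p)\ge\lceil N/2^k\rceil$.

For tightness, take a complete binary tree of depth $k$ rooted at $v$. Attach $N$ new terminals to its leaves, at most $\lceil N/2^k\rceil$ to each leaf, and let $P$ consist of the paths from the terminals to $v$. Given $p$, delete the siblings of the $k$ non-root vertices of the binary tree that lie on $p$. Only the paths through the same leaf as $p$ survive. It remains to prove Theorem 4.

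### 3.3 A Turán Theorem for Digraphs

Let $D$ be a digraph with $N$ vertices and $dN$ arcs, and write $\varphi(S)=\sum_{p\in S}2^{-d_S(p)}$. Notice that $\varphi$ is additive over disjoint sets that have no arcs between them.

Let $B$ be the symmetric matrix in which $B_{pp}=2$ and, for $p\ne q$, the entry $B_{pq}\in\{0,1,2\}$ is the number of arcs between $p$ and $q$. For non-negative vectors $x$, define
$$F(x)=2\sum_px_p-\tfrac12x^{T}Bx=\sum_p(2x_p-x_p^2)-\sum_{(p,q)\in D}x_px_q .$$
Setting every coordinate to $1/(d+1)$ gives $F=N/(d+1)$. Since $F(x)\le\sum_p(2x_p-x_p^2)$, the function $F$ attains a maximum over the non-negative vectors. Fix a maximizer $x$ whose support $W$ is as small as possible. For a vertex set $C$, write $x(C)=\sum_{p\in C}x_p$, and let $B_C$ be the principal submatrix of $B$ indexed by $C$.

**Claim 1** *The matrix $B_W$ is positive definite, and*
$$(Bx)_p=2\qquad\forall p\in W. \tag{1}$$
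*Moreover, $x(W)\ge N/(d+1)$.*

**Proof.** The partial derivatives of $F$ at $x$ vanish on $W$, which gives (1). Hence $x^TBx=2x(W)$, and so $x(W)=F(x)\ge N/(d+1)$.

Let $z\ne0$ be a vector supported on $W$. By (1), for every real $\epsilon$,
$$F(x+\epsilon z)=F(x)-\tfrac12\epsilon^2z^TBz.$$
The vector $x+\epsilon z$ is non-negative for small $|\epsilon|$, so $z^TBz\ge0$. If $z^TBz=0$, we can move in the direction $z$ or $-z$ until a coordinate in $W$ first becomes zero. This gives a maximizer with smaller support, a contradiction. $\square$

By positive definiteness, every $2\times2$ principal minor of $B_W$ is positive. So two vertices of $W$ are joined by at most one arc. Let $H$ be the undirected graph on $W$ that underlies these arcs. It is enough to find, in each connected component $C$ of $H$, a set $S_C\subseteq C$ with
$$\varphi(S_C)\ge x(C). \tag{2}$$
The union $S$ of these sets then satisfies $\varphi(S)\ge x(W)\ge N/(d+1)$.

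Fix a component $C$, and let $n=|C|$. Since $B_C$ is positive definite, it is the Gram matrix of linearly independent vectors $r_p$, $p\in C$. These vectors form a basis of a root lattice $\Lambda$ of rank $n$ and determinant $\det B_C$.

The lattice $\Lambda$ is irreducible. Indeed, all squared lengths in $\Lambda$ are even, so in any orthogonal decomposition each $r_p$ lies in a single summand. Adjacent vertices have non-orthogonal vectors and $C$ is connected, so all the $r_p$ lie in the same summand. We can thus apply Theorem 5.

**Claim 2** *If $\Lambda$ is not isometric to $A_n$, then some $S_C\subseteq C$ satisfies (2).*

**Proof.** By Theorem 5, $n\ge4$ and $\beta=\det B_C$ belongs to $\{1,2,3,4\}$. Equation (1) reads
$$2x_p+\sum_{q:\,pq\in H}x_q=2 .$$
Every vertex of $C$ has a neighbor, so $0<x_p<1$ for all $p\in C$. By Cramer's rule, each $x_p$ is an integer multiple of $2/\beta$. This rules out $\beta=1$ and $\beta=2$. If $\beta=3$, then every $x_p$ equals $2/3$, so every vertex of $C$ has degree 1. This is impossible in a connected graph with $n\ge4$.

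Therefore $\beta=4$, every $x_p$ equals $1/2$, and every vertex has degree 2. So $C$ induces a cycle $c_1,\dots,c_n$ in $H$, and $x(C)=n/2$. Let $S_C$ consist of the vertices with odd index. If $n$ is even, this is an independent set of size $n/2$. If $n$ is odd, it has $(n+1)/2$ vertices and induces exactly one arc, between $c_n$ and $c_1$. In both cases $\varphi(S_C)=n/2$. $\square$

For the remaining case we need a numerical estimate. For an integer $s\ge1$, let $g(s)=2-2^{-\lfloor\log s\rfloor}$. Extend $g$ to all reals $t\ge1$ by linear interpolation between consecutive integers.

**Claim 3** *For every real $t\ge1$, we have $g(t)\ge 2t/(t+1)$.*

**Proof.** Let $j\ge 0$ be the integer with $2^j\le t<2^{j+1}$. If $t\le2^{j+1}-1$, then
$$g(t)=2-2^{-j}\ge2-\frac2{t+1}=\frac{2t}{t+1}.$$
On the interval $[2^{j+1}-1,\,2^{j+1}]$, the two functions agree at the left endpoint. The slope of $g$ on this interval is $2^{-j-1}$, while the derivative of $2t/(t+1)$ is $2/(t+1)^2\le2^{-2j-1}\le 2^{-j-1}$. $\square$

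**Claim 4** *If $\Lambda$ is isometric to $A_n$, then some $S_C\subseteq C$ satisfies (2).*

**Proof.** Write $r_p=e_{i(p)}-e_{j(p)}$ for each $p\in C$. If $i(p)=j(q)$ for some $p,q$, then $\langle r_p,r_q\rangle<0$, whereas $B$ has no negative entries. So the sets $L=\{i(p)\mid p\in C\}$ and $R=\{j(p)\mid p\in C\}$ are disjoint.

We view each $p\in C$ as an edge joining $i(p)$ to $j(p)$, and obtain a bipartite graph $\Gamma$ with sides $L$ and $R$. It has no parallel edges, since the vectors $r_p$ are distinct. For all $p,q\in C$, the entry $B_{pq}$ is the number of endpoints that $p$ and $q$ share. In particular, $\Gamma$ is connected.

For a node $u$ of $\Gamma$, let $y_u$ be the sum of $x_p$ over the edges $p$ incident on $u$. Equation (1) says that $y_{i(p)}+y_{j(p)}=2$ for every edge $p$. By connectivity, $y$ takes a single value $a>0$ on $L$ and a single value $b>0$ on $R$, where $a+b=2$. Exchanging the sides if necessary, assume that $t=a/b\ge1$. Then
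$$x(C)=a|L|=b|R|,\qquad |R|=t|L|,\qquad a=\frac{2t}{t+1}.$$

The edge weights $x_p/b$ lie in $[0,1]$. They give degree 1 to every node of $R$ and degree $t$ to every node of $L$. The incidence matrix of a bipartite graph is totally unimodular, so there is an edge set $M$ in which every node of $R$ has degree 1, and every node $u\in L$ has degree $s_u\in\{\lfloor t\rfloor,\lceil t\rceil\}$. Thus $M$ consists of node-disjoint stars centered at the nodes of $L$, and the average of the numbers $s_u$ is $|R|/|L|=t$.

We now return to the digraph $D$. The $s_u$ edges of the star at $u$ pairwise share exactly one endpoint, so they induce a tournament in $D$. Edges of different stars share no endpoint, so $D$ has no arcs between these tournaments. By Lemma 2.1, the tournament of $u$ contains a transitive subtournament $S_u$ on $\lfloor\log s_u\rfloor+1$ vertices. Its out-degrees are $0,1,\dots,\lfloor\log s_u\rfloor$, and hence $\varphi(S_u)=g(s_u)$.

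Let $S_C=\bigcup_{u\in L}S_u$. Since $g$ is linear on $[\lfloor t\rfloor,\lceil t\rceil]$, Claim 3 gives
$$\varphi(S_C)=\sum_{u\in L}g(s_u)=|L|\,g(t)\ge a|L|=x(C).\qquad\square$$

Claims 2 and 4 establish (2) for every component. This proves Theorem 4, and with it Theorem 1.

## 4. An Algorithm for Choosing the Path

In this section we prove Theorem 2. For each $p\in P$, we relax the adversary's problem to a linear program. It has a variable $y_w$ for each vertex $w$ outside $p$, and a variable $u_q$ for each $q\in P$.

$$\begin{aligned}(\mathrm{LP}_p)\qquad&\min\ \textstyle\sum_{q\in P}u_q\\ \text{s.t.}\qquad&\textstyle u_q+\sum_{w\in q[p]}y_w\ge1\qquad\forall q\in P\qquad(3)\\ &\textstyle\sum_wy_w\le k\\ &u,y\ge0\end{aligned}$$

Let $\mathsf{OPT}_p$ be its value. For any set $X$ of at most $k$ vertices outside $p$, the indicator vectors of $X$ and $U(p,X)$ form a feasible solution. Hence $\rho_k(p)\ge\mathsf{OPT}_p$. The algorithm solves all $N$ programs and outputs a path that maximizes $\mathsf{OPT}_p$. The next lemma proves its guarantee.

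**Lemma 4.1** $\frac1N\sum_{p\in P}\mathsf{OPT}_p\ge N/(2^{k+1}-1)$.

**Proof.** Fix an optimal solution to each program, and let $u(p,q)$ be the value of $u_q$ in the solution for $p$. Let $s=2^{k+1}$, and draw $p_1,\dots,p_s$ from $P$ independently and uniformly. This sample is used only in the analysis. It is itself a path system, so Lemma 3.2 gives sets $Z_i\subseteq\{1,\dots,s\}\setminus\{i\}$ with $\sum_i2^{-|Z_i|}\le1$. By convexity,
$$\frac1s\sum_i|Z_i|\ge\log s=k+1 .$$

Now fix $i$, and add up the constraints (3) of $(\mathrm{LP}_{p_i})$ for the paths $p_j$ with $j\in Z_i$. The sets $p_j[p_i]$ are pairwise disjoint, so the $y$-variables contribute at most $k$. Therefore
$$|Z_i|\le k+\sum_{j\ne i}u(p_i,p_j).$$
Together, the two inequalities give $\sum_i\sum_{j\ne i}u(p_i,p_j)\ge s$. Each of these $s(s-1)$ terms has expectation $\frac1{N^2}\sum_p\mathsf{OPT}_p$, and the lemma follows. $\square$

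## 5. Consequences for Reachability and Nearest Neighbor Graphs

We next allow a terminal to use any route to the root. Let $G$ be a directed or undirected graph with a root $v$, and let $T\subseteq V(G)\setminus\{v\}$ be a set of $N\ge1$ terminals, each of which can reach $v$. A *failure set* is a set $X$ of edges and non-root vertices. Let $T(X)$ be the set of undeleted terminals that can reach $v$ in $G-X$.

**Lemma 5.1** *Let $t_1,\dots,t_r$ be terminals and $X_1,\dots,X_r$ be failure sets such that $t_j\in T(X_i)$ iff $i=j$. Then $\sum_i2^{-|X_i|}\le1$.*

**Proof.** By subdividing every edge, we may assume that the sets $X_i$ contain only vertices. Let $p_i$ be a path from $t_i$ to $v$ in $G-X_i$. For $j\ne i$, the set $p_j[p_i]$ meets $X_i$, since otherwise $t_j$ could reach $v$ in $G-X_i$ by following $p_j$ and then $p_i$. So the survival digraph of $p_1,\dots,p_r$ has no arcs, and Lemma 3.3 gives the inequality. $\square$

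When all $|X_i|\le k$, this is the bound $r\le2^k$ of [11], with the edges reversed. That bound would suffice to prove the next theorem for one fixed bound $k$ on the number of failures. Lemma 5.1 lets a single terminal serve for all $k$.

**Theorem 6** *There is a terminal $t\in T$ such that every failure set $X$ with $t\in T(X)$ satisfies $|T(X)|\ge N/2^{|X|}$.*

**Proof.** Call a failure set $X$ *severe* if $|T(X)|<N/2^{|X|}$. If the theorem fails, then the sets $T(X)$, for $X$ severe, cover $T$. Let $T(X_1),\dots,T(X_r)$ be a minimal subcover. By minimality, each $T(X_i)$ contains a terminal $t_i$ that belongs to no other set of the subcover. Lemma 5.1 now gives
$$N\le\sum_i|T(X_i)|<N\sum_i2^{-|X_i|}\le N,$$
a contradiction. $\square$

Finally, consider a finite metric space in which each point ranks the others by distance, with any ties broken in a fixed way. The pointers defined in Section 3.1 form precisely the *ordered nearest neighbor graph* of the insertion order. The following theorem answers Problem 1 of [1].

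**Theorem 7** *In an $n$-point metric space, let $\Delta(p)$ be the maximum in-degree of $p$ over all ordered nearest neighbor graphs. Then $\sum_p2^{-\Delta(p)}\le1$. In particular, some insertion order creates a vertex of in-degree at least $\lceil\log n\rceil$.*

**Proof.** The inequality is a special case of Lemma 3.1. One of its $n$ terms is at most $1/n$, which gives the second statement. $\square$

## 6. One Path for All Values of k

We prove here the two parts of Theorem 3.

**Existence.**

Fix $\delta>0$. We say that a path $p$ is *$\delta$-bad* iff $\rho_k(p)<\delta N/2^k$ for some $k\ge0$. The first part of Theorem 3 is the case $\delta=1/2$ of the following lemma.

**Lemma 6.1** *Fewer than $2\delta N$ paths are $\delta$-bad.*

**Proof.** Let $Q$ be the set of $\delta$-bad paths, and assume that it is non-empty. For each $p\in Q$, choose $X_p$ such that $U_p=U(p,X_p)$ has size less than $\delta N2^{-|X_p|}$. Consider the survival digraph on $Q$.

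We build an independent set $S$ by a standard greedy rule. While the digraph is non-empty, choose a vertex $p$ whose current out-degree is at least its current in-degree. Add $p$ to $S$, and delete it together with all its in-neighbors and out-neighbors. This step deletes at most $1+2(|U_p|-1)<2|U_p|$ vertices. The final set $S$ induces no arcs, so Lemma 3.3 gives
$$|Q|<2\sum_{p\in S}|U_p|<2\delta N\sum_{p\in S}2^{-|X_p|}\le2\delta N.\qquad\square$$

**Construction.**

For the second part, fix an integer $h\ge3$. All subscripts below are taken modulo 3. The graph contains vertices $v,w_0,w_1,w_2$, and three disjoint complete binary trees $T_0,T_1,T_2$ of depth $h$, with roots $z_0,z_1,z_2$. In each tree we designate one leaf as special, and attach $2^{h-1}$ new terminals to it. The paths are divided into three groups, and group $i$ has paths of two kinds:

- An *ordinary* path starts at each of the $2^h-1$ non-special leaves of $T_i$. It climbs to $z_i$ and continues through $w_{i+1}$ and $w_{i+2}$ to $v$.
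- A *special* path starts at each terminal attached to the special leaf of $T_i$. It climbs to $z_i$ and continues through $w_{i+1}$ to $v$.

The edges of the graph are those used by these paths. The number of paths is $N=9\cdot2^{h-1}-3$.

**Analysis.**

Let $p$ be an ordinary path of group $i$. Delete $z_{i+1}$, $z_{i+2}$, and the siblings of the $h$ non-root vertices of $T_i$ that lie on $p$. Every other path visits a deleted vertex before it meets $p$. Hence $\rho_{h+2}(p)=1$.

Now let $p$ be a special path of group $i$. It contains neither $w_i$ nor $w_{i+2}$. Delete the single vertex $w_i$. Every path of group $i+2$ goes from $z_{i+2}$ directly to $w_i$. Every ordinary path of group $i+1$ goes from $z_{i+1}$ through $w_{i+2}$ to $w_i$. None of these paths meets $p$ earlier. So only group $i$ and the special paths of group $i+1$ can survive, and
$$\rho_1(p)\le(2^h-1+2^{h-1})+2^{h-1}<2^{h+1}.$$

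Thus, for every path $p$, there is a value of $k$ such that
$$\rho_k(p)\le\frac{2^{h+2}}{2^k}=\frac{8\cdot2^{h-1}}{9\cdot2^{h-1}-3}\cdot\frac N{2^k}.$$
The coefficient equals $32/33$ for $h=3$, and tends to $8/9$ as $h$ grows. This proves Theorem 3.

## APPENDIX

**Proof of Lemma 2.1:** We show by induction on $j$ that a tournament on $s\ge2^j$ vertices contains a transitive subtournament on $j+1$ vertices. This is trivial for $j=0$. For $j\ge1$, some vertex $p$ has out-degree at least $\lceil(s-1)/2\rceil\ge2^{j-1}$. By induction, its out-neighbors contain a transitive subtournament on $j$ vertices. Adding $p$ gives one on $j+1$ vertices. $\square$
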